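# Convergence of Trust Region Quasi-Newton Methods Without Reducing the Radius

Claude

*Autonomous unpublished manuscript*

**Abstract**

Khalfan, Byrd, and Schnabel introduced a rank-one "scalar update" that makes a quadratic model interpolate the function value at a rejected trial point. Its purpose was to save a gradient evaluation. We show that it also makes reduction of the trust region radius unnecessary. Suppose that the objective is bounded below, that its gradient is Lipschitz continuous, and that steps are accepted by the usual ratio test. If accepted steps use the PSB update, or a safeguarded BFGS or SR1 update, then a subsequence of the gradients tends to zero even when the radius is constant. Suppose also that the iterates converge to a point where the Hessian is positive definite and locally Lipschitz. With PSB the accepted iterates then converge q-superlinearly, and only finitely many steps are rejected unless another point within the maximum radius of the limit has the same function value. With a safeguarded BFGS update and exact model minimization, the trust region can be removed altogether. That method needs $O(\epsilon^{-2})$ gradients to find one of norm below $\epsilon$, and under the same local assumptions it rejects finitely many steps and converges q-superlinearly. Making a secant update at rejected points instead, although more expensive, does not give convergence with a constant radius.

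## 1. Introduction

Trust region quasi-Newton methods for the problem

$$\text{minimize } f(x),\qquad x\in R^n,$$

have two responses to a failed trial step. The first is to shrink the region. The second, on which the superlinear convergence results of Powell [1975] and Byrd, Khalfan, and Schnabel [1996] depend, is to update the Hessian approximation using the gradient at the rejected point. Khalfan, Byrd, and Schnabel [1998] showed that in the PSB method the second response needs only the function value. In this paper we ask whether, once their update is made, the first response is needed at all.

We write $\|\cdot\|$ for the $l_2$ norm, $\|\cdot\|_F$ for the Frobenius norm, and $A\succeq B$ when $A-B$ is positive semidefinite. Given an iterate $x_k$ with gradient $g_k$, a symmetric matrix $B_k$, and a trial step $s_k$, let

$$\text{pred}_k=-g_k^Ts_k-\tfrac12s_k^TB_ks_k,\qquad \text{ared}_k=f(x_k)-f(x_k+s_k).$$

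One function value measures the curvature

$$\kappa(x,s)=2\,\big(f(x+s)-f(x)-\nabla f(x)^Ts\big)/\|s\|^2 .$$

We use the abbreviations

$$u_k=\frac{s_k}{\|s_k\|},\quad \kappa_k=\kappa(x_k,s_k),\quad b_k=u_k^TB_ku_k,\quad c_k=\kappa_k-b_k,\quad p_k=\frac{2\,\text{pred}_k}{\|s_k\|^2},$$

so that

$$\text{pred}_k-\text{ared}_k=\tfrac12c_k\|s_k\|^2. \tag{1.1}$$

The *scalar update* of Khalfan, Byrd, and Schnabel is

$$B_{k+1}=B_k+c_ku_ku_k^T. \tag{1.2}$$

It is the least change in the Frobenius norm that makes the model exact at $x_k+s_k$, and it has the form of the weak secant updates of Dennis and Wolkowicz [1993]. We study it in the following framework.

**Algorithm 1.1: Trust Region Method With Optional Radius Reduction.**

**Step 0** Fix $\eta\in(0,1)$, $\tau\in(0,1]$, $\sigma\in(0,\frac12]$ and $\bar\Delta\in(0,\infty)$. Take $x_1$, a symmetric $B_1$, and $\Delta_1\in(0,\bar\Delta]$. Let $k=1$.

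**Step 1** Stop if $g_k=0$.

**Step 2** Find $s_k$ with $\|s_k\|\le\Delta_k$ such that

$$\text{pred}_k\ge\sigma\|g_k\|\min\{\|s_k\|,\ \|g_k\|/\|B_k\|\}, \tag{1.3}$$

$$\|s_k\|<\Delta_k\quad\text{only if}\quad B_ks_k=-g_k. \tag{1.4}$$

**Step 3** If $\text{ared}_k\ge\eta\,\text{pred}_k$, accept the step. Let $x_{k+1}=x_k+s_k$ and $y_k=g_{k+1}-g_k$, obtain $B_{k+1}$ by a quasi-Newton update, and take any $\Delta_{k+1}\in[\|s_k\|,\bar\Delta]$.

**Step 4** Otherwise reject the step. Let $x_{k+1}=x_k$, obtain $B_{k+1}$ from (1.2), and take any $\Delta_{k+1}\in[\tau\|s_k\|,\bar\Delta]$.

**Step 5** Increase $k$ by one and return to Step 1.

Step 4 permits the customary reduction. It also permits a constant radius, or a radius that grows after a failure.

We call a step *exact* if it minimizes the model over the region. Exact steps satisfy (1.3) and (1.4), and are characterized by

$$(B_k+\lambda_kI)s_k=-g_k,\quad B_k+\lambda_kI\succeq0,\quad\lambda_k\ge0,\quad\lambda_k(\Delta_k-\|s_k\|)=0 \tag{1.5}$$

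(see Conn, Gould, and Toint [2000]). For such steps $p_k=b_k+2\lambda_k$.

Two examples show why convergence is not evident. First, an update at rejected points is not in itself enough. Let

$$f(x)=\frac{x^2}{4}-\frac{\sin2\pi x}{2\pi},\qquad x_1=0,\quad B_1=\tfrac12,\quad\Delta_k\equiv1 .$$

Then $g_1=-1$ and $s_1=1$. This step increases $f$, and $f'(1)-f'(0)=\frac12$. Every secant update therefore returns $B_2=B_1$, and the same step is rejected forever. The failure persists under small changes of $x_1$, $B_1$ and the radius.

Second, (1.2) is not a disguised way of shortening the step. Let $B=\text{diag}(1,\delta^2)$ and $g=-(1,\delta^3)^T$, so that the quasi-Newton step is $s=(1,\delta)^T$. If a rejection changes $B$ to $B+ss^T$, the next quasi-Newton step is $s-\frac13(1+\delta^2)(1,1/\delta)^T$, which is arbitrarily long for small $\delta$.

To our knowledge, earlier convergence theories for trust region quasi-Newton methods all require contraction of the radius. This is true of Powell [1975], on which Khalfan, Byrd, and Schnabel rely, and of Powell [1984], where $\|B_k\|$ may grow linearly. The recent general framework of Rieussec and Bastin [2026] imposes a lower bound on the radius, contraction after failure, and bounded expansion after success. We keep only a lower bound and a fixed cap.

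Several other methods revise a model after a failure. Svanberg [2002] raises a scalar curvature parameter, which acts in all directions. Öztoprak and Birbil [2018] use information from the rejected point together with a constraint that shortens the step. Derivative-free methods based on Powell [2004] interpolate rejected values, but also reduce a radius. Closest in spirit is the linesearch-free BFGS method of Guo and Lewis [2018]. It uses gradients at rejected points, and they prove its convergence for strictly convex quadratics. Gao and Goldfarb [2019] and Yu, Gao, and Luo [2025] avoid line searches on strongly convex functions, using a step length computed from the true Hessian and a self-concordance constant.

Our analysis rests on a sign. At a rejected point $c_k>0$, so the scalar update always increases the matrix, however distant the trial point is. Section 2 uses this to prove global convergence and to bound the number of rejections. Section 3 treats the rate of convergence with the PSB update, and Section 4 treats BFGS. Section 5 discusses the limits of the results.

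## 2. Global Convergence of the New Method

Let $S_1$ be the set of accepted iterations and $S_2$ the set of rejected ones. Let $a_k$ be the number of $j\in S_1$ with $j<k$, so that $a_k+1$ gradients have been evaluated when iteration $k$ begins. Statements about limits refer to runs that do not stop. The letter $C$ denotes positive constants independent of $k$.

**Assumptions**

**(A1)** $f\ge f_{\rm low}$ on $R^n$, and $\nabla f$ is Lipschitz continuous with constant $L>0$.

**(A2)** There is $\beta$ such that $\|B_{k+1}\|_F\le\|B_k\|_F+\beta$ for all $k\in S_1$.

Assumption (A2) holds for SR1 if corrections of norm greater than $\beta$ are skipped. It holds for BFGS with $B_1$ positive definite if the update is made only when $0<\|y_k\|^2\le\beta y_k^Ts_k$.

The PSB update needs no safeguard. It is given by

$$B_{k+1}=B_k+zu_k^T+u_kz^T-(u_k^Tz)u_ku_k^T,\qquad z=(y_k-B_ks_k)/\|s_k\|.$$

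Let $P_k=I-u_ku_k^T$. For any symmetric $A$, direct expansion gives the identity of Broyden, Dennis, and Moré [1973],

$$B_{k+1}-A=P_k(B_k-A)P_k+V,\qquad V=vu_k^T+u_kv^T-(u_k^Tv)u_ku_k^T, \tag{2.1}$$

where $v=(y_k-As_k)/\|s_k\|$. The two terms are orthogonal because $P_kVP_k=0$, and $\|V\|_F^2\le2\|v\|^2$. Hence

$$\|B_{k+1}-A\|_F^2\le\|B_k-A\|_F^2-\|(B_k-A)u_k\|^2+2\|v\|^2. \tag{2.2}$$

Taking $A=0$ shows that (A1) implies (A2) for PSB.

The first lemma takes the place of radius reduction. It shows that each rejection moves $B_k$ toward $2LI$, a matrix for which no step could be rejected. The reasoning is that of the relaxation method for linear inequalities (Agmon [1954]).

**Lemma 2.1** Let (A1) hold and let $k\in S_2$. Then

$$c_k>(1-\eta)p_k>0, \tag{2.3}$$

$$\|B_{k+1}-2LI\|_F^2\le\|B_k-2LI\|_F^2-2Lc_k. \tag{2.4}$$

**Proof.** By (1.1), the first inequality in (2.3) is the rejection test. By (1.2), the squared norm in (2.4) changes by $2c_k(b_k-2L)+c_k^2=2c_k(\kappa_k-2L)-c_k^2$, and (A1) gives $\kappa_k\le L$. □

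It follows that the size of the matrices is governed by the accepted steps alone. Define

$$M_k=L+\max_{j\le k}\|B_j\|,\qquad \epsilon_k=\min_{j\le k}\|g_j\|.$$

**Lemma 2.2** Under (A1) and (A2), $M_k\le C(1+a_k)$. If Step 3 uses PSB, then $M_k\le C\sqrt{1+a_k}$.

**Proof.** The quantity $\|B_k-2LI\|_F$ does not increase on $S_2$. On $S_1$ it increases by at most $\beta+4L\sqrt n$. For PSB, (2.2) with $A=2LI$ shows that its square increases by at most $18L^2$. □

The next estimate is of a familiar kind and uses only the lower bounds on the radii.

**Lemma 2.3** Let (A1) hold, and put $\theta=\sigma\theta_0$, where $\theta_0=\min\{\tau,\ 2\tau\sigma(1-\eta),\ L\Delta_1/\|g_1\|\}$. Then $\text{pred}_k\ge\theta\epsilon_k^2/M_k$ for all $k$.

**Proof.** By (1.3) it suffices to prove $\|s_k\|\ge\theta_0\epsilon_k/M_k$. The right side is nonincreasing in $k$, and we use induction. If $\|s_k\|<\Delta_k$, the bound follows from (1.4), so let $\|s_k\|=\Delta_k$. The bound holds for $k=1$ by the choice of $\theta_0$. If $k-1\in S_1$, it follows from $\Delta_k\ge\|s_{k-1}\|$.

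If $j=k-1\in S_2$, then (2.3) and $c_j\le M_j$ give $(1-\eta)\text{pred}_j\le\frac12M_j\|s_j\|^2$. With (1.3) this implies

$$\|s_j\|\ge\min\{1,\,2\sigma(1-\eta)\}\,\|g_j\|/M_j,$$

and the bound follows from $\Delta_k\ge\tau\|s_j\|$. □

**Theorem 2.4** Under (A1) and (A2), Algorithm 1.1 accepts infinitely many steps, and $\liminf\|g_k\|=0$.

**Proof.** Suppose that $S_1$ is finite. Then $M_k$ is bounded and $\epsilon_k$ is bounded away from zero. By (2.3) and Lemma 2.3, for all large $k$,

$$c_k\ge2(1-\eta)\theta\epsilon_k^2/(M_k\bar\Delta^2).$$

The right side is bounded away from zero, which contradicts (2.4). So $S_1$ is infinite, and

$$f(x_1)-f_{\rm low}\ge\eta\sum_{k\in S_1}\text{pred}_k\ge\frac{\eta\theta}{C}\sum_{k\in S_1}\frac{\epsilon_k^2}{1+a_k}.$$

As $k$ runs through $S_1$, $a_k$ takes the values $0,1,2,\dots$. Hence $\epsilon_k\to0$. □

We next count the rejections when the steps are exact. We need one more property of the updates.

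**(A3)** The steps are exact. For $k\in S_1$, the matrix $B_{k+1}-B_k$ has at most one negative eigenvalue, and its range lies in the span of $s_k$, $y_k$ and $B_ks_k$.

The PSB, BFGS and SR1 updates all have this form. Let $r_k$ be the rank of $B_k-B_1$, so that $r_k\le n$. Under (A3) we also have

$$r_k\le a_k+1\qquad\text{if } B_1=\alpha I,\ \alpha>0. \tag{2.5}$$

Indeed, if the range of $B_k-\alpha I$ lies in the span of $g_1,\dots,g_k$, then so does $(\alpha+\lambda_k)s_k=-g_k-(B_k-\alpha I)s_k$, and (2.5) follows by induction. This is the subspace property of Wang and Yuan [2006].

The idea of the count is that each rejection raises the spectrum by a definite amount, while an accepted step can undo at most the contribution of one eigenvalue. Logarithmic potentials are used similarly to count mistakes in online learning (Cesa-Bianchi, Conconi, and Gentile [2005]).

**Lemma 2.5** Let (A3) hold. Let $\phi$ be nondecreasing and continuously differentiable on an interval containing the eigenvalues of $B_1,\dots,B_k$, and let its values there differ by at most $\omega$. Then

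$$\sum_{j\in S_2,\ j<k}\ \int_0^{c_j}u_j^T\phi'(B_j+tu_ju_j^T)\,u_j\,dt\ \le\ \omega\,(a_k+r_k). \tag{2.6}$$

**Proof.** Let $\Phi(B)=\text{tr}\,\phi(B)$. The $j$th integral equals $\Phi(B_{j+1})-\Phi(B_j)$. If $B-B'$ has at most $r$ positive eigenvalues, Weyl's inequalities show that the $i$th smallest eigenvalue of $B$ is at most the $(i+r)$th smallest of $B'$, for $i\le n-r$. Hence $\Phi(B)-\Phi(B')\le r\omega$ when both spectra lie in the interval. Thus $\Phi$ falls by at most $\omega$ at each accepted step, and $\Phi(B_k)-\Phi(B_1)\le r_k\omega$. Summing the changes in $\Phi$ gives (2.6). □

**Theorem 2.6** Let (A1) and (A3) hold, and let $\|g_j\|\ge\epsilon>0$ for all $j<k$. Then the number of steps rejected before iteration $k$ is at most

$$\frac{5\,(a_k+r_k)}{1-\eta}\,\ln\Big(1+\frac{M_k^2\bar\Delta^2}{2\theta\epsilon^2}\Big).$$

**Proof.** Let $\delta=2\theta\epsilon^2/(M_k\bar\Delta^2)$. By Lemma 2.3, $p_j\ge\delta$ for $j<k$. On $[-M_k,M_k]$ take $\phi(t)=\text{sign}(t)\ln(1+|t|/\delta)$, so that $\phi'(t)=1/(\delta+|t|)$ and $\omega=2\ln(1+M_k/\delta)$.

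For $t\ge0$ the matrix $A=B_j+tu_ju_j^T$ satisfies $A\succeq-\lambda_jI$ by (1.5). Its absolute value therefore satisfies $|A|\preceq A+2\lambda_jI$, and so $u_j^T|A|u_j\le p_j+t$. By Jensen's inequality,

$$u_j^T\phi'(A)u_j\ge\frac1{\delta+u_j^T|A|u_j}\ge\frac1{2p_j+t}.$$

By (2.3), each integral in (2.6) is then at least $\ln(1+\frac{1-\eta}2)\ge\frac25(1-\eta)$. □

## 3. Superlinear Convergence With the PSB Update

We now add the local assumption of Khalfan, Byrd, and Schnabel [1998].

**(A4)** The iterates converge to a point $x_*$. Near $x_*$ the Hessian of $f$ exists and is Lipschitz continuous, and $H=\nabla^2f(x_*)$ has least eigenvalue $\mu>0$.

Let $e_k=\|x_k-x_*\|$. By Theorem 2.4, $\nabla f(x_*)=0$. Since $f(x_k)$ is nonincreasing, Taylor's theorem gives the following, where $\asymp$ means that the ratio lies between positive constants:

$$f(x_k)-f(x_*)\asymp e_k^2\asymp\|g_k\|^2, \tag{3.1}$$

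$$\|s_k\|=O(e_k),\qquad\|y_k-Hs_k\|=O(e_k\|s_k\|)\qquad(k\in S_1), \tag{3.2}$$

$$\kappa(x_k,d)=d^THd/\|d\|^2+O(e_k+\|d\|)\qquad(k\text{ large},\ d\text{ small}). \tag{3.3}$$

The earlier analyses rest on the summability of all trial steps, rejected ones included. We cannot start from that property, since a rejected step may have length $\bar\Delta$ at any stage, and $\kappa_k$ then says nothing about $H$. We first measure only the amount by which $B_k$ underestimates $H$, which no rejection can increase. This limits the total effect of the long steps. A bounded deterioration argument then applies to the full error.

For symmetric $X$, let $X^+$ be obtained by replacing the negative eigenvalues by zero, and let $N(X)=\|X^+\|_F$. This is the distance from $X$ to the negative semidefinite cone, so $|N(X)-N(Y)|\le\|X-Y\|_F$.

**Lemma 3.1** Let $X$ and $Y$ be symmetric, let $u$ be a unit vector, and let $P=I-uu^T$. Then

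$$N(Y)^2\ge N(X)^2+2\,\text{tr}\big(X^+(Y-X)\big)+\|Y^+-X^+\|_F^2, \tag{3.4}$$

$$N(PXP)^2\le N(X)^2-\|X^+u\|^2. \tag{3.5}$$

In particular, $X\preceq Y$ implies $N(X)\le N(Y)$.

**Proof.** Since $\text{tr}(X^+X)=N(X)^2$, the right side of (3.4) equals $N(Y)^2-2\,\text{tr}(X^+(Y^+-Y))$. Both factors in this trace are positive semidefinite, which proves (3.4) and hence monotonicity. Now $PXP\preceq PX^+P$ gives $N(PXP)\le\|PX^+P\|_F\le\|X^+P\|_F$, which is (3.5). □

For the rest of this section we assume (A1) and (A4), and that Step 3 uses PSB. We will use the fact that a nonnegative sequence with summable increases converges.

**Lemma 3.2** We have $\sum_{k\in S_1}e_k<\infty$ and $M_ke_k\to0$.

**Proof.** By (3.1) and monotonicity of $f(x_k)$, we have $\epsilon_k^2\ge(f(x_k)-f(x_*))/C$. Lemmas 2.2 and 2.3 then give $\nu>0$ such that

$$f(x_{k+1})-f(x_*)\le\big(1-\nu/\sqrt{1+a_k}\,\big)\big(f(x_k)-f(x_*)\big),\qquad k\in S_1.$$

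Hence $e_k^2\le C\exp(-\nu\sqrt{a_k})$ for all $k$. Both claims follow, since $M_k\le C\sqrt{1+a_k}$ and $a_k\to\infty$. □

Let $X_k=H-B_k$. The rejected steps that may be long are those in

$$T=\{k\in S_2:\ b_k\le\mu/2\}.$$

**Lemma 3.3** We have $\sum_{k\in T}c_k<\infty$.

**Proof.** Let $N_k=N(X_k)$. On $S_1$, (2.1) with $A=H$, together with (3.2) and (3.5), gives $N_{k+1}\le N_k+Ce_k$. On $S_2$ we have $X_{k+1}\preceq X_k$, so $N_{k+1}\le N_k$. By Lemma 3.2, $N_k$ is bounded and the increases of $N_k^2$ are summable. Its decreases are therefore summable too.

For $k\in T$ let $t=\min\{c_k,\mu/4\}$ and $X=X_k-tu_ku_k^T$. Then $X\succeq X_{k+1}$, and $u_k^TX^+u_k\ge u_k^TXu_k\ge\mu/4$. Applying (3.4) with $Y=X_k$ gives

$$N_k^2\ge N(X)^2+\tfrac12\mu t\ge N_{k+1}^2+\tfrac12\mu\min\{c_k,\mu/4\}.$$

So $\sum_T\min\{c_k,\mu/4\}$ is finite, which implies the claim. □

**Lemma 3.4** The set $S_2\setminus T$ is finite, and $\|X_ku_k\|\to0$ along $S_1$.

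**Proof.** Since $\text{pred}_k>0$,

$$b_k>\mu/2\quad\text{implies}\quad\|s_k\|\le4\|g_k\|/\mu. \tag{3.6}$$

Let $k\in S_2\setminus T$. From (1.3), (2.3), (3.6) and $\mu\le M_k$ we obtain

$$c_k\ge(1-\eta)\sigma\mu^2/(8M_k). \tag{3.7}$$

Also $\kappa_k-u_k^THu_k=O(e_k)$ by (3.3) and (3.6), and this is $o(c_k)$ by (3.7) and Lemma 3.2. Hence for large $k\in S_2\setminus T$,

$$\|X_{k+1}\|_F^2=\|X_k\|_F^2-c_k^2+2c_k(\kappa_k-u_k^THu_k)\le\|X_k\|_F^2-\tfrac12c_k^2. \tag{3.8}$$

On $T$, the norm $\|X_k\|_F$ increases by at most $c_k$. On $S_1$, (2.2) and (3.2) give

$$\|X_{k+1}\|_F^2\le\|X_k\|_F^2-\|X_ku_k\|^2+Ce_k^2. \tag{3.9}$$

By Lemmas 3.2 and 3.3 the increases of $\|X_k\|_F$ are summable, so this sequence converges and $M_k$ is bounded. The first claim now follows from (3.7) and (3.8), and the second from (3.9). □

**Theorem 3.5** Let (A1) and (A4) hold, and let Algorithm 1.1 use the PSB update in Step 3.

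(a) For all large $k\in S_1$ we have $B_ks_k=-g_k$, and $e_{k+1}/e_k\to0$ along $S_1$. Thus the points at which the gradient is evaluated converge q-superlinearly.

(b) Suppose that $f(z)\ne f(x_*)$ whenever $0<\|z-x_*\|\le\limsup\Delta_k$. Then only finitely many steps are rejected, and $\{x_k\}$ itself converges q-superlinearly.

**Proof.** We first show that there is $\rho>0$ with $\|s_k\|\ge\rho$ for all $k\in S_2$. Otherwise, by Lemma 3.4, $s_k\to0$ along a subsequence of $T$. On it (3.3) gives $c_k\ge\mu/2-o(1)$, contrary to Lemma 3.3.

For $k\in S_1$, let $k'$ be the next element of $S_1$. Since $s_k\to0$ along $S_1$, for large $k\in S_1$ we have

$$\Delta_{k'}\ge\min\{\|s_k\|,\tau\rho\}=\|s_k\|. \tag{3.10}$$

If all late accepted steps had $\|s_k\|=\Delta_k$, their lengths would be nondecreasing, which is impossible. So there are arbitrarily large $k\in S_1$ with $\|s_k\|<\Delta_k$. For these, (1.4), (3.2) and Lemma 3.4 give

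$$g_{k+1}=y_k-B_ks_k=(y_k-Hs_k)+X_ks_k=o(\|s_k\|). \tag{3.11}$$

Lemma 3.4 also gives $b_{k'}>\mu/2$ for large $k$. Thus (3.6), (3.10) and (3.11) yield

$$\|s_{k'}\|\le4\|g_{k+1}\|/\mu<\|s_k\|\le\Delta_{k'}.$$

By induction, every late accepted step is interior and satisfies (3.11). With (3.1) and (3.2), this proves (a).

Now suppose that $S_2$ is infinite. By Lemmas 3.3 and 3.4, $c_k\to0$ along $S_2$. Since $\|s_k\|\le\bar\Delta$, (2.3) and (1.1) show that $\text{pred}_k\to0$ and $\text{ared}_k\to0$ along $S_2$. Any limit point $z$ of the rejected trial points then has $f(z)=f(x_*)$ and $\rho\le\|z-x_*\|\le\limsup\Delta_k$. This proves (b). □

The hypothesis of (b) holds if $x_*$ is the unique global minimizer. In particular, let $f$ be strongly convex, with a Lipschitz gradient and a Hessian that is Lipschitz near the minimizer. Then Theorem 2.4 supplies (A4), and both conclusions hold from every start and for every constant radius. The hypothesis also holds if $\Delta_{k+1}\le C\|s_k\|$ after acceptance and $\Delta_{k+1}\le\|s_k\|$ after rejection, because then $\Delta_k\to0$.

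It cannot simply be deleted. Let $h(\xi)=1-\cos\xi$ and

$$f(\xi,\zeta)=h(\xi)\cos^2(\pi\zeta/2)+\sin^2(\pi\zeta).$$

Take $\Delta_k\equiv1$, $x_1=(\xi_1,0)^T$ with $\xi_1>0$ small, and $B_1=\text{diag}(1,-2h(\xi_1))$. Alternate between the steps $-B_k^{-1}g_k$ and $(0,1)^T$.

Steps of the first kind are accepted and change only the first diagonal entry of $B_k$. They produce secant iterates for $\sin\xi=0$, with $0<|\xi_{i+1}|\le\xi_1^2|\xi_i|$. At $(\xi_{i+1},0)^T$, the step of the second kind has $\text{pred}=h(\xi_i)$ and $\text{ared}=h(\xi_{i+1})$. It is rejected, and the second diagonal entry becomes $-2h(\xi_{i+1})$. All these steps satisfy (1.3) and (1.4), although they are not exact, and every second one is rejected.

## 4. The BFGS Update, With or Without a Trust Region

By (2.3), the scalar update preserves positive definiteness at rejected points. With BFGS at accepted points we may therefore allow an infinite radius, so that every trial step is $-B_k^{-1}g_k$.

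On nonconvex functions BFGS needs a safeguard. The one below requires no knowledge of $L$. Its parameter $\Lambda$ only decides whether $y_k$ is used.

**Algorithm 4.1: BFGS Method With Constant or Infinite Radius.**

Apply Algorithm 1.1 with $B_1$ positive definite, exact steps, and $\Delta_k\equiv\Delta\in(0,\infty]$. Start with $\Lambda=\|B_1\|$, and make the update in Step 3 as follows.

**Step 3a** Let $q_k=\|y_k\|^2/y_k^Ts_k$ if $y_k^Ts_k>0$, and $q_k=\infty$ otherwise.

**Step 3b** If $2\Lambda<q_k<\infty$, let $d_k=\|s_k\|y_k/\|y_k\|$, evaluate $f(x_k+d_k)$, and replace $\Lambda$ by $\max\{\Lambda,\kappa(x_k,d_k)\}$.

**Step 3c** Let $\tilde y_k=y_k$ if $q_k\le2\Lambda$, and $\tilde y_k=\frac12B_ks_k$ otherwise. Set

$$B_{k+1}=B_k-\frac{B_ks_ks_k^TB_k}{s_k^TB_ks_k}+\frac{\tilde y_k\tilde y_k^T}{\tilde y_k^Ts_k}.$$

All the matrices are positive definite, (A3) holds, and under (A1) we always have $\Lambda\le\bar L:=\max\{L,\|B_1\|\}$. Lemmas 2.1 and 2.5 and the bound (2.5) did not use finiteness of the radius.

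Every run of rejections is finite. In a run beginning at iteration $k$ we have $B_j\succeq B_k$, so $c_j>(1-\eta)b_j$ is bounded away from zero, and (2.4) applies.

For global convergence we use the trace argument of Powell [1976], with Lemma 2.5 controlling what the rejections add to the trace. Let $t_k=\|B_ks_k\|^2/s_k^TB_ks_k$. Let $n_0=1$ if $B_1$ is a multiple of $I$, and $n_0=n$ otherwise.

**Lemma 4.1** Let (A1) hold and let $a_k\ge n_0$. Then $M_k\le16\bar La_k$, and at least half of the accepted iterations $j<k$ have $t_j\le64\bar L$. Moreover, at every iteration,

$$\text{pred}_j\ge\min\{\|g_j\|^2/(8t_j),\ \Delta\|g_j\|/2\}. \tag{4.1}$$

**Proof.** If $\phi'$ is convex, Jensen's inequality bounds the integrand in (2.6) below by $\phi'(b_j+t)$. Hence

$$\sum_{j\in S_2,\ j<k}\big(\phi(\kappa_j)-\phi(b_j)\big)\le\omega(a_k+r_k). \tag{4.2}$$

Take $\phi(t)=t/(t+L)$ on $[0,\infty)$. Then $\omega=1$, and $\phi'\ge1/(4L)$ on $[0,L]$. Since $0<b_j<\kappa_j\le L$ and $r_k\le2a_k$,

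$$\sum_{j\in S_2,\ j<k}c_j\le4L(a_k+r_k)\le12\bar La_k.$$

For $j\in S_1$, either choice of $\tilde y_j$ gives

$$\|B_{j+1}\|\le\|B_j\|+2\bar L,\qquad\text{tr}\,B_{j+1}\le\text{tr}\,B_j-\tfrac12t_j+2\bar L.$$

Thus $M_k\le2\bar L+14\bar La_k\le16\bar La_k$. The matrix $B_1-B_k$ has rank $r_k$ and eigenvalues at most $\bar L$, so its trace is at most $2\bar La_k$. Summing the changes in the trace gives

$$\tfrac12\sum_{j\in S_1,\ j<k}t_j\le(2+2+12)\bar La_k,$$

which proves the claim about $t_j$.

Finally, (1.5) gives $\text{pred}_j=\frac12s_j^TB_js_j+\lambda_j\|s_j\|^2$. Therefore

$$\|g_j\|\le\|B_js_j\|+\lambda_j\|s_j\|\le(2t_j\,\text{pred}_j)^{1/2}+\text{pred}_j/\Delta,$$

and (4.1) follows. □

**Theorem 4.2** Let (A1) hold for Algorithm 4.1, and let $\|g_j\|\ge\epsilon>0$ for all $j<k$. Then either $a_k<n_0$, or

$$a_k\le\frac{f(x_1)-f_{\rm low}}{\eta}\,\max\Big\{\frac{1024\,\bar L}{\epsilon^2},\ \frac4{\Delta\epsilon}\Big\}.$$

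Thus a gradient of norm below $\epsilon$ is found with $O(\epsilon^{-2})$ gradient evaluations and, if $\Delta<\infty$, with $O(\epsilon^{-2}\ln(1/\epsilon))$ function evaluations. If $B_1$ is a multiple of $I$, these bounds do not involve $n$.

**Proof.** If $a_k\ge n_0$, Lemma 4.1 shows that at least $a_k/2$ steps each reduce $f$ by at least $\eta\min\{\epsilon^2/(512\bar L),\Delta\epsilon/2\}$. An accepted iteration uses at most two function values and a rejected one uses one. For finite $\Delta$, Theorem 2.6 and the bound on $M_k$ limit the number of rejections. □

The local analysis meets a new difficulty. The update (1.2) is a projection in the Euclidean metric, while BFGS is analyzed in the metric of $H$, where a rejection need not reduce the error. We avoid comparing the two metrics. We show instead that a late step can be rejected only if the matrix underestimates $H$ in a way that the next accepted step would also have detected. The argument uses the monotone behavior of the eigenvalues under BFGS, observed for quadratics by Fletcher [1970].

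**Theorem 4.3** Under (A1) and (A4), Algorithm 4.1 rejects only finitely many steps and makes only finitely many evaluations in Step 3b. It eventually coincides with the ordinary BFGS method with unit steps, and $x_k\to x_*$ q-superlinearly.

**Proof.** By Theorem 4.2, $\nabla f(x_*)=0$, so (3.1)–(3.3) hold. By (3.1) and (4.1), each accepted step with $t_j\le64\bar L$ reduces $f-f(x_*)$ by a fixed factor. Lemma 4.1 then shows that $e_k$ decays geometrically in $a_k$. Hence

$$\sum_{k\in S_1}e_k<\infty. \tag{4.3}$$

*The safeguard.* Along $S_1$, (3.2) and (3.3) give

$$q_k=\frac{u_k^TH^2u_k}{u_k^THu_k}+o(1),\qquad\kappa(x_k,d_k)=\frac{u_k^TH^3u_k}{u_k^TH^2u_k}+o(1).$$

The first fraction is at least $\mu$, and the second is at least the first by the Cauchy–Schwarz inequality. So for large $k$, $q_k$ is finite and $\kappa(x_k,d_k)\ge\frac34q_k$. Each late evaluation in Step 3b therefore multiplies $\Lambda$ by at least $\frac32$. Since $\Lambda\le\bar L$, there are finitely many of them, and eventually $\tilde y_k=y_k$.

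*A one-sided bound.* Put

$$\hat s_k=H^{1/2}s_k,\qquad\hat y_k=H^{-1/2}y_k,\qquad w_k=\hat s_k/\|\hat s_k\|,\qquad K_k=H^{1/2}B_k^{-1}H^{1/2},$$

and let $F_k=(K_k-I)^+$ and $N_k=\|F_k\|_F$. Note that $\|K_k\|\le1+N_k$. For large $k\in S_1$, the inverse BFGS formula reads

$$K_{k+1}=Q_kK_kQ_k^T+\frac{\hat s_k\hat s_k^T}{\hat y_k^T\hat s_k},\qquad Q_k=I-\frac{\hat s_k\hat y_k^T}{\hat y_k^T\hat s_k}.$$

Let $P=I-w_kw_k^T$. By (3.2), $Q_k=P+O(e_k)$, and the rank-one term is $w_kw_k^T+O(e_k)$. Hence $K_{k+1}-I=P(K_k-I)P+O(e_k(1+N_k))$, and (3.5) gives

$$N_{k+1}\le\big(N_k^2-\|F_kw_k\|^2\big)^{1/2}+Ce_k(1+N_k). \tag{4.4}$$

For $k\in S_2$ we have $B_{k+1}\succeq B_k$, so $K_{k+1}\preceq K_k$ and $N_{k+1}\le N_k$. By (4.3) and (4.4), $N_k$ is bounded and has summable increases. It therefore converges, and (4.4) yields

$$F_kw_k\to0\quad\text{along }S_1. \tag{4.5}$$

Since $K_k$ is bounded, $B_k^{-1}g_k\to0$. Thus $s_k=-B_k^{-1}g_k$ for all large $k$, and $s_k\to0$.

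*The rejections.* Suppose that $S_2$ is infinite, and let $k\to\infty$ in $S_2$. Let $m$ be the first accepted iteration after $k$, so that $g_m=g_k$. Define

$$\hat g=H^{-1/2}g_k,\qquad D=K_k-K_m\succeq0,\qquad\gamma=(\hat g^TK_k\hat g)^{1/2}=(s_k^TB_ks_k)^{1/2}.$$

Since $p_k=b_k$, (2.3) says that $\kappa_k>(2-\eta)b_k$. By (3.3),

$$w_k^TK_k^{-1}w_k=\frac{\gamma^2}{\|\hat s_k\|^2}\le\frac1{2-\eta}+o(1). \tag{4.6}$$

Applying (3.4) to $Y=K_k-I$ and $X=K_m-I$ gives

$$2\,\text{tr}(F_mD)+\|F_k-F_m\|_F^2\le N_k^2-N_m^2\to0, \tag{4.7}$$

where both terms on the left are nonnegative.

Now $\hat s_k=\hat s_m-D\hat g$, and we apply $F_m$ to each term. Since $K_m\preceq K_k$, we have $\|\hat s_m\|^2\le\|K_m\|\gamma^2$, so (4.5) gives $F_m\hat s_m=o(\gamma)$. Since $D\preceq K_k$, (4.7) gives

$$\|F_mD\hat g\|^2\le\|F_mD^{1/2}\|_F^2\ \hat g^TD\hat g\le\|F_m\|\,\text{tr}(F_mD)\,\gamma^2=o(\gamma^2).$$

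By (4.6), $\gamma=O(\|\hat s_k\|)$. Hence $F_mw_k\to0$, and then $F_kw_k\to0$ by (4.7). It follows that

$$w_k^TK_k^{-1}w_k\ge\frac1{w_k^TK_kw_k}\ge\frac1{1+w_k^TF_kw_k}\to1,$$

which contradicts (4.6). So $S_2$ is finite.

*The rate.* We use Theorem 3.2 of Byrd and Nocedal [1989]. It states that if BFGS updates start from a positive definite matrix, with $y_k^Ts_k>0$ and $\sum\|y_k-Hs_k\|/\|s_k\|<\infty$ for a positive definite $H$, then $(B_k-H)s_k=o(\|s_k\|)$. By (3.2) and (4.3), it applies to the tail of our sequence. Therefore $g_{k+1}=y_k-B_ks_k=o(\|s_k\|)=o(e_k)$, and (3.1) completes the proof. □

For strongly convex functions the safeguard can be dropped as well. The method then consists of the two updates and the acceptance test.

**Corollary 4.4** Let $f$ be strongly convex with modulus $\mu_0$, and let its gradient have Lipschitz constant $L$. From any $x_1$ and positive definite $B_1$, always try $s_k=-B_k^{-1}g_k$. Make the ordinary BFGS update if the step is accepted, and (1.2) if it is rejected. Then, for $a_k\ge n_0$,

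$$f(x_k)-\min f\le\Big(1-\frac{\eta\mu_0}{64\bar L}\Big)^{a_k/2}\big(f(x_1)-\min f\big),$$

and at most $12(1-\eta)^{-1}(a_k+r_k)\ln(2L/\mu_0)$ steps are rejected before iteration $k$. If the Hessian exists and is Lipschitz near the minimizer, only finitely many steps are rejected and convergence is q-superlinear.

**Proof.** Here $y_k^Ts_k>0$ and $q_k\le L$, so the proofs above apply with $\tilde y_k=y_k$ throughout. The linear rate follows from Lemma 4.1 and

$$\text{pred}_j=\|g_j\|^2/(2t_j)\ge\mu_0(f(x_j)-\min f)/t_j.$$

The last assertion then follows as in Theorem 4.3.

For the count, use (4.2) with $\phi(t)=\ln\frac{\mu_0+t}{2L+t}$ on $[0,\infty)$. Its derivative is convex, $\omega=\ln(2L/\mu_0)$, and $\phi'(t)\ge1/(3(\mu_0+t))$ on $[0,L]$. At a rejection $\kappa_j\ge\mu_0$ and $b_j<\kappa_j/(2-\eta)$, so

$$\phi(\kappa_j)-\phi(b_j)\ge\frac13\ln\frac{\mu_0+\kappa_j}{\mu_0+b_j}\ge\frac13\ln\Big(1+\frac{1-\eta}{3}\Big)\ge\frac{1-\eta}{12}.\qquad\square$$

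## 5. Discussion

The scalar update was proposed as a cheaper substitute for the secant update at rejected points. In one respect it is the stronger of the two. A rejection is a statement about a function value, and the first example of Section 1 shows that a model can match the gradient at the trial point while remaining wrong about that value. Correcting the value is enough to make the method globally convergent.

We have made one change in the acceptance rule of Khalfan, Byrd, and Schnabel, who accept any step that lowers $f$. Without radius reduction, that rule is too weak. For

$$f(x)=\frac1{1+e^x}-\frac{\sin2\pi x}{2\pi},\qquad x_1=0,\quad B_1=\tfrac12,\quad\Delta_k\equiv1,$$

a secant method accepting every decrease visits $0,1,2,\dots$, and $f'\le-1$ at all of these points.

We do not claim that a constant radius is faster in practice, and we report no experiments. Theorem 2.6 allows a logarithmic number of rejections per gradient, as in a backtracking line search, and some logarithmic dependence is unavoidable. For $f(x)=\sqrt{1+x^2}$ with $x_1=1$, $B_1=0$ and constant radius $\Delta$, every step of length at least $2$ is rejected, and each rejection divides the step length by less than $5$. At least $\log_5(\Delta/2)$ rejections therefore occur.

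Khalfan, Byrd, and Schnabel also observed that a scale-invariant scalar update suited to the Broyden class seems either to need the gradient or to resist analysis. Theorem 4.3 shows that, for BFGS with a constant or infinite radius, superlinear convergence does not require such an update. Once (4.3) is known, its proof uses nothing about the rejected iterations except $B_{k+1}\succeq B_k$. The resulting method is not itself scale-invariant. We have obtained no rate for SR1 and no convergence result for DFP, and it remains open whether the scalar update can replace radius reduction in those methods without loss of superlinear convergence.
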